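# Sharp Limits on Tumor Tree Inference from Single Cells with False Negative Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many single cells are needed to recover a tumor's mutation tree under the infinite sites assumption, when the only errors are independent false negatives of rate β. We give a parameter-free method, PEEL, whose failure probability decays at an explicit exponential rate. On every tumor satisfying a mild frequency condition, no consistent method that ignores mutation labels has a better rate. For m mutations and clone frequencies at least φ, with β ≤ 1/2 and (m+1)φ ≤ 1/2, the worst-case number of cells needed for failure probability δ ≤ 1/8 is

$$\Theta\left(\frac{\log(m/\delta)}{\varphi}+\frac{\beta\log(1/\delta)}{\varphi^2}\right).$$

Finally, for each fixed β < 1/2 we construct tumors with equally frequent clones that PEEL recovers from O(m log m) cells. On these tumors, any method based on column sums and pairwise intersection sizes needs $m^{2-o(1)}$ cells. This includes the algorithm behind the HUNTRESS guarantee, and the bound persists for intersections of o(log m) columns.

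## 1 Introduction

Methods for inferring tumor progression from single-cell sequencing include pairwise ordering tests [1], likelihood search [2] and combinatorial error correction [3]. Few have recovery guarantees, and objectives that minimize the number of corrections can be statistically inconsistent [4]. Among related results, PhyDOSE [5] computes how many cells separate a given list of candidate trees. Quartet methods consistently estimate cell lineage trees as the number of mutations grows [6], and finite-sample bounds are known for CRISPR lineage tracing [7].

The closest work is HUNTRESS, by Kızılkale et al. [8]. Its guarantee concerns matrices without false positives, and rests on the assumption that each mutation's column is larger than, and intersects, the column of each of its children. Lemma 2 of [8] and its proof bound the probability that this assumption fails on n cells by $\mathrm{poly}(1/\varphi)\,2^{-\varphi n}$, provided that β < φ/(2e). With 100 clones this requires β < 0.002, whereas the simulations in [8] use rates from 0.05 to 0.2.

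In this work we determine how far that guarantee can be improved. In the worst case, the restriction on β is necessary up to a constant factor for any method. On individual tumors a nearly quadratic saving in cells is possible, but it can require information that low-order intersection counts do not contain. We are not aware of earlier matching upper and lower bounds for this model.

## 2 Results

We first assign to each tumor an explicit number Δ and show that PEEL fails with probability at most $m^2(1-\Delta)^n$, for every β ∈ (0,1) (Theorem 1). PEEL runs in O(nm²) time, as HUNTRESS does. A variant runs in O(nm+m²) time and loses at most a constant factor in the resulting bound on n. For example, a linear tree with 100 equal clones has $\Delta\ge(1-\sqrt\beta)^2/100$. At β = 0.2, PEEL recovers it exactly from 4000 cells with probability above 0.95.

Next, we show that the base 1−Δ is optimal among consistent, label-symmetric methods on every *regular* tumor (Theorem 2). Regularity holds, for instance, for any tree other than a star when the clone frequencies differ by a factor less than $\beta^{-2}$. Without regularity the lower bound holds with Δ/(1−β) in place of Δ.

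We then obtain the worst-case bound stated in the abstract (Theorem 3). Within its parameter range, it has two consequences for [8]:

- A failure bound $\mathrm{poly}(1/\varphi)\,2^{-\varphi n}$ is impossible for every method once β ≥ 3φ.
- At fixed confidence, $O(\varphi^{-1}\log\varphi^{-1})$ cells suffice if and only if $\beta=O(\varphi\log\varphi^{-1})$.

Finally, for fixed β < 1/2 we prove the separation between PEEL and methods based on intersection counts (Theorem 4). This lower bound allows exact counts, unlimited computation and knowledge of the tumor up to the exchange of two labels.

## 3 Discussion

When a mutation is compared with its child, every cell from a deeper clone adds noise and no signal. PEEL discards such a cell whenever it shows a deeper mutation. Theorem 2 shows that, for an only child, the remaining noise is unavoidable. Theorem 4 shows that low-order counts cannot in general imitate the discarding step.

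Our upper bounds do not cover false positives, doublets or mutation losses. Independently missing entries can be read as zeros, and Theorem 1 then applies with a larger β. We leave open the exact rate for irregular tumors and the extension of Theorem 4 to β ≥ 1/2.

## 4 Methods

This section gives the model and the formal statements. Pseudocode and proofs are in Section 5.

### 4.1 Model and notation

A *tumor* θ = (T,f) consists of a tree T on {0,1,…,m}, rooted at 0, and positive clone frequencies $f_v$ summing to 1. The non-root nodes are the mutations. We write $T_v$ for the subtree rooted at v. Ancestors and descendants are always strict, and two mutations are *comparable* if one is an ancestor of the other.

Fix β ∈ (0,1) and put p = 1−β. Each of n independent cells originates at node v with probability $f_v$. It *shows* each mutation on the path from 0 to v independently with probability p, and shows no others. These sets are the rows of the genotype matrix I.

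A *method* maps I to a tree. It may be randomized and may know β. We write $\mathrm{err}_n(\theta)$ for the probability that its output differs from T. Logarithms are natural, and TV denotes total variation distance.

The *silent mass* of v is the probability that a cell originates in $T_v$ and shows no descendant of v:

$$s_v=\sum_{u\in T_v}\beta^{\mathrm{dist}(v,u)}f_u=f_v+\beta\sum_{c\text{ child of }v}s_c. \tag{1}$$

An edge (i,j) is *unary* if i ≠ 0 and j is the only child of i. A leaf is *deep* if its parent is not the root. For unary edges and deep leaves, define

$$\Delta_{ij}=p\left(\sqrt{f_i+\beta s_j}-\sqrt{\beta s_j}\right)^2,\qquad \Delta_\ell=p^2f_\ell .$$

Let Δ be the minimum of all these numbers. If T is a star centered at the root, set Δ = 1.

### 4.2 A peeling method

HUNTRESS works downward from the largest column. PEEL works upward. Among the remaining mutations that co-occur with the fewest others, it removes the one shown by the fewest remaining cells, and discards those cells. This is a hypergraph form of the smallest-last ordering of Matula and Beck [9], combined with the nested neighborhoods of comparability graphs of trees [10]. The variant Fast PEEL tests co-occurrence only against selected probe mutations.

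**Theorem 1.** *For every tumor, every β ∈ (0,1) and every n ≥ 1, PEEL runs in O(nm²) time and satisfies*

$$\mathrm{err}_n(\theta)\le m^2(1-\Delta)^n .$$

*Fast PEEL runs in O(nm+m²) time and satisfies the same bound with an added term $me^{-n\Delta/6}$. Neither method uses β or f.*

### 4.3 A lower bound for individual tumors

A method is *symmetric* if permuting the columns of I permutes the labels of its output accordingly, in distribution. It is *consistent* if $\mathrm{err}_n(\theta)\to0$ for every tumor. PEEL has both properties.

A tumor is *regular* if Δ is attained by a unary edge, or by a deep leaf ℓ whose grandparent g satisfies $f_g>\beta^2f_\ell$.

**Theorem 2.** *Let β ∈ (0,1), and let θ be a tumor whose tree is not a star centered at the root. Every symmetric, consistent method satisfies, for all sufficiently large n,*

$$\mathrm{err}_n(\theta)\ge\frac{(1-\Delta/p)^n}{4\sqrt n}.$$

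*If θ is regular, the same holds with Δ in place of Δ/p. In that case the optimal error exponent among such methods is −log(1−Δ), and PEEL attains it.*

### 4.4 The worst-case number of cells

Let $n^*$ be the least n for which some method has error at most δ on every tumor with m mutations and all frequencies at least φ.

**Theorem 3.** *Let m ≥ 2, (m+1)φ ≤ 1/2, 0 < β ≤ 1/2 and 0 < δ ≤ 1/8. Then*

$$\max\left\{\frac{\log(m/\delta)}{8\varphi},\ \frac{\beta\log(1/\delta)}{6\varphi^2}\right\}\le n^*\le\left\lceil\frac{16\log(8m/\delta)}{\varphi}+\frac{16\beta\log(8/\delta)}{\varphi^2}\right\rceil .$$

*Both versions of PEEL attain the upper bound. Moreover, for every n, every method has error at least $\frac14e^{-2n\varphi^2/\beta}$ on some tumor in this class.*

For β ≥ 3φ the last bound is at least $\frac14e^{-2n\varphi/3}$, which decays more slowly than $2^{-\varphi n}$. Assumption 1 of [8] determines T exactly, so this lower bound also applies to the probability that the assumption fails.

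### 4.5 Methods based on intersection counts

For a set S of mutations, let C(S) be the number of cells showing every member of S. A method has *order d* if it sees only the counts C(S) with |S| ≤ d.

Supplementary Algorithm 2 of [8] splits the columns into components of their intersection graph and removes a largest column from each. The tree of these choices is therefore a method of order 2. The algorithm returns that tree with some edges possibly contracted, so it succeeds only if this method does. The general HUNTRESS heuristic also reads individual rows and is not covered by the next theorem.

**Theorem 4.** *Fix β ∈ (0,1/2) and ε ∈ (0,1). There is c > 0 such that, for all large m, there are two tumors θ and θ′ with the following properties. Their trees are distinct, they differ by an exchange of two labels, and all frequencies equal 1/(m+1).*

1. *Both have Δ ≥ 1/(20(m+1)). Hence PEEL has error at most δ on each when n ≥ 20(m+1) log(m²/δ).*
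2. *Every method of order d ≤ c log m satisfies $\mathrm{err}_n(\theta)+\mathrm{err}_n(\theta')\ge1-o(1)$ as m → ∞, uniformly over $n\le m^{2-\varepsilon}$.*
3. *Error o(1) on both tumors is attainable at order 2 with O(m² log m) cells, and at order O(log m) with O(m log m) cells.*

Part 3 shows that both the exponent 2 and the logarithmic scale of d in part 2 are best possible for these tumors.

## 5 Supplementary Materials

### 5.1 Pseudocode

**Algorithm 1 (PEEL and Fast PEEL).** *Input:* the matrix I. *Output:* a mutation tree. All ties are broken uniformly at random.

1. Choose a set Z of *probes*.
   - In PEEL, Z contains all mutations.
   - In Fast PEEL, scan the mutations by increasing column sum. Add each one to Z unless it co-occurs in some cell with an earlier probe.
2. For each mutation u, let N(u) be the set of probes that equal u or co-occur with u in I.
3. Let R contain all mutations, and mark all cells *live*. While R is nonempty:
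   - Among the u ∈ R with smallest |N(u)|, choose one shown by the fewest live cells.
   - Delete it from R, and mark all cells showing it as no longer live.
4. For each mutation v, let z(v) = v if v is a probe, and otherwise choose z(v) ∈ N(v). The parent of v is the first u deleted after v with z(v) ∈ N(u). If there is none, the parent is the root.

### 5.2 Two preliminary lemmas

**Lemma 1.** *The empty row has probability $s_0$. A nonempty set x that lies on a root path and has deepest element v has probability*

$$P_\theta(x)=s_v\,p^{|x|}\beta^{\mathrm{depth}(v)-|x|}.$$

*All other rows have probability zero. Also, $s_0+p\sum_{v\ne0}s_v=1$.*

*Proof.* The formulas follow by summing over the cell's origin, which must lie in $T_v$. Summing (1) over all nodes gives the last identity. □

**Lemma 2.** *Suppose each of n independent cells has one of two exclusive types with probabilities q > r > 0, and otherwise has neither. Let X and Y count the two types, and put $h=(\sqrt q-\sqrt r)^2$. Then*

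$$\Pr(X\le Y)\le(1-h)^n.$$

*If $1-q-r\ge2\sqrt{qr}$, then also $\Pr(X=Y)\ge(1-h)^n/(2\sqrt n)$.*

*Proof.* The variable $(r/q)^{(X-Y)/2}$ has mean $(1-h)^n$, so Markov's inequality gives the first bound.

Reweight the distribution by this variable and normalize. Then X−Y becomes a symmetric random walk whose steps are nonzero with probability $\sigma=2\sqrt{qr}/(1-h)$. The extra hypothesis gives σ ≤ 1/2. Hence

$$\frac{\Pr(X=Y)}{(1-h)^n}=\frac1{2\pi}\int_{-\pi}^{\pi}(1-\sigma+\sigma\cos t)^n\,dt\ge\frac1{2\pi}\int_{-\pi}^{\pi}\cos^{2n}(t/2)\,dt=\binom{2n}{n}4^{-n}\ge\frac1{2\sqrt n}.\qquad\square$$

### 5.3 Proof of Theorem 1

The unary edges partition the mutations into paths, possibly single nodes, which we call *segments*. We define three events.

**Event E₁: every two comparable mutations co-occur in some cell.** Any such pair lies on the path to a deep leaf ℓ. A cell therefore shows both with probability at least $p^2f_\ell\ge\Delta$. Thus E₁ fails with probability at most $\binom m2(1-\Delta)^n$.

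**Event E₂: $X_{uj}>Y_{uj}$ whenever u is an ancestor of j in the same segment.** Here $X_{uj}$ counts the cells showing u and nothing in $T_j$. The variable $Y_{uj}$ counts the cells showing j but neither u nor any descendant of j.

Let i be the parent of j, and let $g_{uj}\ge f_i$ be the total frequency on the path from u to i. The two types have probabilities

$$q=p(g_{uj}+\beta s_j),\qquad r=p\beta s_j. \tag{2}$$

Lemma 2 applies with $h\ge\Delta_{ij}$, so E₂ fails with probability at most $\binom m2(1-\Delta)^n$.

**Event E₃, needed only for Fast PEEL.** For each mutation z with at least two leaves in $T_z$, fix a least frequent leaf ℓ of $T_z$. The event is that, for each such z, column z has a larger sum than column ℓ.

The total frequency of $T_z$ is at least $2f_\ell$. So a cell shows z without ℓ with probability at least $p(1+\beta)f_\ell$, and shows ℓ without z with probability $p\beta f_\ell$. Lemma 2 applies with

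$$h\ge\frac{pf_\ell}{(\sqrt{1+\beta}+\sqrt\beta)^2}\ge\frac{pf_\ell}{6}\ge\frac\Delta6. \tag{3}$$

Thus E₃ fails with probability at most $me^{-n\Delta/6}$.

We now show that the output is correct on these events.

*The sets N(u).* In PEEL, N(u) consists of u and all mutations comparable with it.

In Fast PEEL, no mutation z with two or more leaves below it becomes a probe. Indeed, its leaf ℓ is scanned earlier. After that scan, ℓ or an ancestor of ℓ is a probe, and this probe co-occurs with z. Since the probes form a maximal set of pairwise incomparable mutations, there is exactly one in the segment of each leaf. So N(u) consists of the probes belonging to the leaves of $T_u$.

In both versions, if u is an ancestor of v, then N(u) ⊇ N(v). Equality holds exactly when u and v share a segment.

*The deletion order.* Suppose some mutation is deleted while it has a descendant in R, and consider the first such mutation u. At that moment R is closed under taking ancestors among the mutations. By minimality of |N(u)|, all descendants of u in R lie in the segment of u. Let j be the deepest of them, so that N(j) = N(u).

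The set R contains every ancestral mutation of j and no descendant of j. A cell counted by $X_{uj}$ shows only ancestors of j, so it is live. Conversely, every live cell showing j without u is counted by $Y_{uj}$. By E₂, more live cells show u than j, which contradicts the choice of u. Hence every mutation is deleted after all its descendants.

*The parents.* In Step 4, the mutations u ≠ v with z(v) ∈ N(u) are all comparable with v, and they include all its ancestral mutations. Those deleted after v are therefore exactly these ancestors, and the first of them is the parent of v.

*Running time.* Steps 1 and 2 take O(nm²) time in PEEL. In Fast PEEL, we scan the rows showing each new probe and mark the mutations they contain. Different probes have disjoint sets of rows, so this takes O(nm+m²) time.

In Step 3, each cell is discarded at most once and each minimum is found in O(m) time, for a total of O(nm+m²). Step 4 takes O(m²) time. □

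### 5.4 Proof of Theorem 2

*Unary edges.* Let (i,j) be unary, and obtain θ′ by exchanging the labels i and j. By Lemma 1, the ratio $P_\theta/P_{\theta'}$ equals $s_i/(\beta s_j)$ on the rows counted by $X_{ij}$. It equals the reciprocal on the rows counted by $Y_{ij}$, and 1 on all other possible rows.

A matrix with $X_{ij}=Y_{ij}$ is thus equally likely under both tumors, so

$$\mathrm{err}_n(\theta)+\mathrm{err}_n(\theta')\ge\Pr(X_{ij}=Y_{ij}).$$

Here $q=ps_i$ and $r=p\beta s_j$. Two disjoint kinds of cells have neither type:

- cells from $T_i$ that show nothing in $T_i$, which have probability $\beta s_i$;
- cells that show i and j and nothing deeper, which have probability $p^2s_j$.

Hence $1-q-r\ge\beta s_i+p^2s_j\ge2\sqrt{qr}$. A symmetric method has equal errors on θ and θ′, so Lemma 2 gives, for every n,

$$\mathrm{err}_n(\theta)\ge\frac{(1-\Delta_{ij})^n}{4\sqrt n}.$$

*Deep leaves.* We use a change of measure in the manner of Bahadur [11]. Let ℓ have parent i and grandparent g. Choose t with $0<t\le\beta f_\ell$ and $\beta t<f_g$. Form T′ by making ℓ a child of g, and change three weights:

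$$f'_\ell=t,\qquad f'_i=f_i+\beta f_\ell,\qquad f'_g=f_g-\beta t.$$

By (1), all silent masses other than that of ℓ are unchanged. The weights are positive and sum to $\lambda=1-pf_\ell+pt$. Dividing them by λ gives a tumor θ′.

By Lemma 1, $\lambda P_{\theta'}(x)=P_\theta(x)$ whenever ℓ ∉ x. If ℓ ∈ x and $P_{\theta'}(x)>0$, then

$$\lambda P_{\theta'}(x)=\frac{t}{\beta f_\ell}P_\theta(x)\le P_\theta(x).$$

Since the output T′ is wrong under θ, it follows that

$$\mathrm{err}_n(\theta)\ge\lambda^n\bigl(1-\mathrm{err}_n(\theta')\bigr).$$

By consistency, this is at least $\lambda^n/2$ for large n. We always have $\lambda\ge1-\Delta_\ell/p$. If $f_g>\beta^2f_\ell$, we may take $t=\beta f_\ell$, which gives $\lambda=1-\Delta_\ell$.

Applying these bounds to an edge or leaf attaining Δ proves the theorem. □

### 5.5 Proof of Theorem 3

*Upper bound.* Put A = log(8m/δ) and B = log(8/δ), and let $n\ge16A/\varphi+16\beta B/\varphi^2$. Since p ≥ 1/2, event E₁ fails with probability at most $m^2e^{-n\varphi/4}\le\delta/8$. By (3), event E₃ fails with probability at most $me^{-n\varphi/12}\le\delta/8$.

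For a pair (u,j) at distance k in a segment, $g_{uj}\ge k\varphi$. By (2),

$$h\ge\frac{(q-r)^2}{4q}=\frac{p\,g_{uj}^2}{4(g_{uj}+\beta s_j)}\ge\frac k{16}\min\left\{\varphi,\frac{\varphi^2}{\beta s_j}\right\}.$$

Thus $nh\ge k\min\{A,B/s_j\}$. Summing over k and j bounds the failure probability of E₂ by

$$2\sum_{j\ne0}\left(e^{-A}+e^{-B/s_j}\right).$$

For B ≥ 1 and 0 < s ≤ 1 we have $e^{-B/s}\le se^{-B}$. Lemma 1 gives $\sum_{j\ne0}s_j\le2$. The sum is therefore at most $2me^{-A}+4e^{-B}=3\delta/4$, and the three failure probabilities total at most δ.

*The quadratic term.* Take the path 0 → 1 → 2 and attach all other mutations to the root. Set $f_2=1-m\varphi\ge1/2$, and give every other node frequency φ. Then

$$\Delta_{12}\le\varphi\le\frac12,\qquad \Delta_{12}\le\frac{p\varphi^2}{4\beta f_2}\le\frac{\varphi^2}{2\beta}.$$

Obtain θ′ by exchanging the labels 1 and 2. The likelihood ratios in Section 5.4 give $\sum_x\sqrt{P_\theta(x)P_{\theta'}(x)}=1-\Delta_{12}$. Le Cam's inequality [12] states that $\sum\min(P,Q)\ge\frac12\left(\sum\sqrt{PQ}\right)^2$ for any two distributions. Applied to n cells, it yields

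$$\mathrm{err}_n(\theta)+\mathrm{err}_n(\theta')\ge\tfrac12(1-\Delta_{12})^{2n}\ge\tfrac12e^{-2n\varphi^2/\beta}.$$

This proves the last claim of the theorem. It also gives

$$n^*\ge\frac{\beta\log(1/(4\delta))}{2\varphi^2}\ge\frac{\beta\log(1/\delta)}{6\varphi^2}.$$

*The linear term.* Let mutation 1 be a child of the root. Make each other mutation a leaf of frequency φ, attached independently and uniformly to node 0 or node 1. If k leaves are attached to node 1, set

$$f_1=\tfrac12-\beta k\varphi,\qquad f_0=1-f_1-(m-1)\varphi.$$

Both values are at least φ. All these tumors have the same silent masses: $s_1=1/2$, the other mutations have silent mass φ, and $s_0$ is then fixed by Lemma 1.

Consequently, if a column ℓ ≥ 2 is empty, its two attachments have equal likelihood. Let W count these empty columns. The average error of any method is at least Pr(W>0)/2.

Since $(1-2p\varphi)^n\le(1-p\varphi)^{2n}$, we have $\mathbb EW^2\le\mathbb EW+(\mathbb EW)^2$. Cauchy–Schwarz then gives $\Pr(W>0)\ge\mathbb EW/(1+\mathbb EW)$. So error at most δ forces

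$$4\delta\ge\mathbb EW=(m-1)(1-p\varphi)^n\ge(m-1)e^{-2n\varphi}.$$

Therefore $n^*\ge\log(m/(8\delta))/(2\varphi)\ge\log(m/\delta)/(8\varphi)$, using m/δ ≥ 16. □

### 5.6 Proof of Theorem 4

We will show that dropouts in distant clones can change the sum of one column while leaving its low-order intersections with the intervening columns unchanged. This requires two lemmas and the standard bound

$$\mathrm{TV}\bigl(\mathrm{Bin}(N,\tfrac12),\,\mathrm{Bin}(N,\tfrac12)+1\bigr)=\max_k\binom Nk2^{-N}\le(N+1)^{-1/2}. \tag{4}$$

The first lemma uses the Bernoulli part decomposition of McDonald [13]. The second is a form of truncated inclusion–exclusion.

**Lemma 3.** *Let $W_1,\dots,W_J$ be independent integer random vectors with sum W. Suppose $\mathbf e$ is an integer vector with $\mathrm{TV}(W_i,W_i+\mathbf e)\le1/2$ for all i. Then $\mathrm{TV}(W,W+K\mathbf e)\le K\sqrt{2/J}$ for every integer K ≥ 0.*

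*Proof.* Let ν be the law of $W_i$. The function $\min\{\nu(z),\nu(z+\mathbf e)\}$ has total mass at least 1/2. Scale it down to a function ρ of mass exactly 1/2. Then $\nu(z)\ge\frac12(\rho(z)+\rho(z-\mathbf e))$.

We may therefore realize $W_i$ as $U_i+\xi_i\zeta_i\mathbf e$, where $\xi_i$ and $\zeta_i$ are fair bits and $\zeta_i$ is independent of $(U_i,\xi_i)$. Do this independently for each i.

Given all pairs $(U_i,\xi_i)$, the sum W is a constant plus $\mathrm{Bin}(J',\frac12)\,\mathbf e$, where $J'=\sum_i\xi_i$. By (4), the required distance is at most $K\,\mathbb E(J'+1)^{-1/2}$. Jensen's inequality and $\mathbb E(J'+1)^{-1}\le2/(J+1)$ finish the proof. □

**Lemma 4.** *Let |V| = L and $D=\sum_{k\le d}\binom Lk2^k$. For Q ⊆ V, put*

$$\Gamma(Q)=\{Q\setminus H: H\subseteq Q,\ |H|\le d\}.$$

*There are integers $y_x$, indexed by x ∈ Γ(Q), such that $\sum_x|y_x|\le D$ and*

$$\sum_xy_x\,\mathbf 1[A\subseteq x]=\mathbf 1[A=\emptyset]\qquad\text{for all }A\subseteq V\text{ with }|A|\le d.$$

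*Proof.* Set $y_{Q\setminus H}=\sum_B(-1)^{|B|-|H|}$, summing over B with H ⊆ B ⊆ Q and |B| ≤ d. There are at most D pairs (H,B), which gives the norm bound.

If A is not contained in Q, both sides of the identity vanish. Otherwise its left side is

$$\sum_{B\subseteq Q,\ |B|\le d}\ \sum_{H\subseteq B\setminus A}(-1)^{|B|-|H|}=\sum_{B\subseteq A}(-1)^{|B|}=\mathbf 1[A=\emptyset].\qquad\square$$

**The construction.** Put φ = 1/(m+1) and L = ⌈log m / log(1/β)⌉. Start with the path

$$0\to a\to b\to v_1\to\cdots\to v_L .$$

Attach one leaf to each of $b,v_1,\dots,v_{L-1}$. Attach the remaining m−2L−2 mutations as leaves of $v_L$. Giving every node frequency φ defines θ, and exchanging the labels a and b defines θ′.

**Part 1.** The only unary edge is (a,b), and

$$s_b\le\varphi\left(\frac{1+\beta}{1-\beta}+m\beta^{L+1}\right)\le4\varphi .$$

Thus $\Delta_{ab}\ge\frac12(\sqrt3-\sqrt2)^2\varphi\ge\varphi/20$. Every leaf has $\Delta_\ell\ge\varphi/4$. Theorem 1 now applies.

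**Part 2.** Put η = 1 − log 2/log(1/β), which is positive, and γ = min(ε,η)/8. Then $2^L\le2m^{1-\eta}$.

It suffices to treat d = ⌊c log m⌋. Since $D\le(2eL/d)^d$ for 1 ≤ d ≤ L, we can fix c > 0 so small that, for large m,

$$D\le m^\gamma,\qquad \beta^{-d}\le m^\gamma .$$

*Step 1: reduction to a shift.* Sample I from θ. Condition on the origin of every cell, on all columns other than a and b, and on the entrywise sum of columns a and b.

Call a cell *split* if it shows exactly one of a and b. Let K count the split cells originating at a. Their rows equal {a}, and $\mathbb EK\le n/m$. Every other split cell originates in $T_b$, and an independent fair coin decides whether it shows a or b.

Obtain I′ by changing those K rows from {a} to {b}. This amounts to exchanging columns a and b and then reversing all the coins. So I′ is distributed as a sample from θ′.

If $n\le m^{1-\gamma}$, then I = I′ with probability at least $1-m^{-\gamma}$, and we are done. Assume from now on that $m^{1-\gamma}<n\le m^{2-\varepsilon}$.

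A *masking cell* is a split cell that originates in $T_{v_L}$ and shows no leaf. Its *pattern* is the subset of $V=\{v_1,\dots,v_L\}$ that it shows. Condition also on the coins of all non-masking cells, and denote the whole conditioning by $\mathcal F$.

For A ⊆ V with |A| ≤ d, let $M_A$ count the masking cells that show a and whose pattern contains A. Let M be the vector of these counts, and let **e** be the unit vector at the coordinate A = ∅.

Given $\mathcal F$, the counts of order at most d behave as follows.

- If S contains both or neither of a and b, then C(S) is fixed and is the same in I and I′.
- If A avoids a and b, then C(A∪{a}) + C(A∪{b}) is fixed and is the same in I and I′.
- For such A, the count C(A∪{a}) is a common fixed number, plus $M_A$ if A ⊆ V. In I only, it has the further term K when A = ∅.

So the counts of I and I′ are obtained by applying one function to $M+K\mathbf e$ and to M, respectively. It suffices to prove that

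$$\mathbb E\,\mathrm{TV}(M+K\mathbf e,\,M\mid\mathcal F)=o(1). \tag{5}$$

*Step 2: many disjoint blocks.* A cell is masking with pattern x with probability κπ(x), where

$$\pi(x)=p^{|x|}\beta^{L-|x|},\qquad \kappa=2p\beta s_{v_L}.$$

For large m we have $s_{v_L}\ge\beta/2$, so κ ≥ β²/2. Let w be a mode of Bin(L,p), and put $\pi_w=p^w\beta^{L-w}$. Then $\binom Lw\pi_w\ge1/(L+1)$.

For a w-element set Q ⊆ V, the family Γ(Q) meets Γ(Q′) for at most D² sets Q′ of size w. A greedy choice therefore gives at least $\binom Lw/D^2$ such sets, called *centers*, whose families Γ(Q) are pairwise disjoint.

For each pattern in these families, the expected number of masking cells is at least

$$\mu:=n\kappa\pi_w\beta^d\ge\frac{\kappa\,m^{\eta-2\gamma}}{2(L+1)}\ge m^{5\gamma}\ge8D^2,$$

where the last two inequalities hold for large m. By the Chernoff bound, every one of these patterns has at least μ/2 masking cells, except with probability at most $2^Le^{-\mu/8}=o(1)$. This event is determined by $\mathcal F$, and we now assume it holds.

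A *block* with center Q consists of 4D² masking cells of each pattern in Γ(Q). Without looking at their coins, we can form ⌊μ/(8D²)⌋ disjoint blocks for each center. For large m, the total number J of blocks satisfies

$$J\ge\binom Lw\frac{\mu}{16D^4}\ge\frac{n\kappa\beta^d}{16D^4(L+1)}\ge nm^{-6\gamma}.$$

*Step 3: hiding the shift.* In one block, let $B_x$ count the cells of pattern x that show a. These are independent Bin(4D², 1/2) variables. Let y be the vector from Lemma 4. By (4) and the triangle inequality,

$$\mathrm{TV}(B,B+y)\le\frac{\sum_x|y_x|}{2D}\le\frac12 .$$

By Lemma 4, replacing B with B+y changes the block's contribution to M by exactly **e**. The blocks are independent, so Lemma 3 applies. Masking cells outside the blocks add an independent vector, which cannot increase the distance.

The left side of (5) is therefore at most

$$o(1)+\mathbb EK\cdot\sqrt{2m^{6\gamma}/n}\ \le\ o(1)+\sqrt{2n}\,m^{3\gamma-1}\ \le\ o(1)+\sqrt2\,m^{3\gamma-\varepsilon/2}=o(1).$$

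All estimates are uniform in n, which proves part 2.

**Part 3.** For a mutation u and its child v, consider the cells showing u without v and those showing v without u. Their probabilities satisfy q−r ≥ pφ and q+r ≤ 1, so Lemma 2 applies with h ≥ p²φ²/2.

With O(m² log m) cells, therefore, E₁ holds and the column sums decrease strictly along all root paths, with probability 1−o(1). Among the columns that intersect column v and are larger than it, the smallest is then the parent of v. If there is none, the parent is the root. This method has order 2.

Finally, no cell shows more than L+3 mutations. The counts of order L+3 thus determine the multiset of rows by inclusion–exclusion. PEEL can be run on that multiset, and part 1 applies. □
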